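\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\left\langle#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Common gain noise sustains stochastic oscillations and changes the avalanche exponent in a fully connected quasi-critical network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neuronal networks with adaptive synapses hover around a critical point. Kinouchi et al.\ predicted that environmental noise keeps the resulting stochastic oscillations and dragon king avalanches alive in the thermodynamic limit. Here we examine this prediction rigorously, for a fully connected network of $N$ memoryless stochastic neurons whose depressing synapses recover in time $\tau$ toward a supercritical baseline. The noise is a common gain, drawn independently at each step from a fixed non-constant law on a compact subset of $(0,\infty)$. It may be arbitrarily weak. For each $\beta\in(0,1)$, we prove that the oscillation amplitude is bounded away from zero uniformly in $\tau_0\le\tau\le N^\beta$, where $\tau_0$ is a constant. When $\tau=N^{\beta+o(1)}$, the network stays strictly subcritical, yet avalanche sizes have tail $s^{-\beta+o(1)}$ up to sizes of order $N$. The size exponent $3/2$ is thus replaced by $1+\log\tau/\log N$, whatever the noise law. Under a non-arithmeticity condition, we also find the exact limit of the oscillations. It is a random sawtooth whose peaks have equal height and occur on a set of times of Hausdorff dimension $\beta$. Under the same condition, and for $\tau\asymp N^\beta$, system-size events exceed the extrapolated law of finite avalanches by a factor of order $(\log N)^{1-\beta}$.
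\end{abstract}

\section{Introduction}

Neuronal avalanches with size exponent near $3/2$~\cite{BP} are often explained by self-organized criticality. In the model of Levina, Herrmann and Geisel (LHG), synaptic depression and slow recovery steer a network toward a critical branching point~\cite{LHG}. Such non-conservative systems show sawtooth-shaped stochastic oscillations (SO) around that point, a behavior known as self-organized quasi-criticality~\cite{BM,BFTM}.

Kinouchi, Brochini, Costa, Campos and Copelli~\cite{K} traced the SO to a weakly damped mean-field focus, excited by finite-size fluctuations. They concluded that, at fixed recovery time, the SO of their models vanish as $N\to\infty$. They also predicted that environmental noise, which their models omit, would preserve the SO and the very large avalanches called dragon kings. The expectation about SO was repeated in~\cite{GS}. It bears on any comparison with experiments, because a real network never has perfectly constant excitability. As far as we know, it has not been proved for any of these models.

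Several related effects are known. Without adaptation, temporal disorder produces continuously varying exponents~\cite{V}. In particular, a subcritical branching process in a random environment can have a power law size distribution, with an exponent fixed by the law of the environment~\cite{KKS,Af}. Noise and temporal disorder have been studied numerically in self-organizing automata and networks~\cite{Ta,Ku,Od}. Without environmental noise, scaling arguments give a condition for dragon kings~\cite{MPD}, and simulations of an earthquake model show a regime in which the cutoff stays at the system size while the exponent depends on dissipation~\cite{Du}. Rigorous work includes the mean-field analysis of neurons with synaptic depression~\cite{CLS}, and a regenerative sawtooth limit, with isolated outbreaks, for an epidemic with imported cases~\cite{BBT}.

Here we add a randomly fluctuating common gain to the fully connected, memoryless network with LHG synapses considered in~\cite{K}. We treat the $N$-neuron process itself, with no annealing or mean-field closure. For this kind of noise, the prediction about SO is true, and the amplitude stays bounded below even if $\tau$ grows like $N^\beta$ with $\beta<1$. In that regime the noise also changes the target of self-organization. The network stops short of its critical point, at the place where its avalanche exponent equals $1+\beta$.

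\section{Network model with stochastic neurons and a fluctuating gain}

Neuron $j=1,\dots,N$ has a firing indicator $X_j[t]\in\{0,1\}$ and an outgoing synaptic weight $W_j[t]\in[0,A]$. The weights follow the LHG rule
\begin{equation}
W_j[t+1]=W_j[t]+\frac{A-W_j[t]}{\tau}-uW_j[t]X_j[t],\label{lhg}
\end{equation}
with $0<u<1$ and $\tau\ge1/(1-u)$. Under this rule, differences between the outgoing synapses of a neuron decay geometrically, so we use one weight per neuron. Put
\[
Z_t=\sum_jX_j[t],\qquad M_t=\sum_jW_j[t]X_j[t],\qquad w_t=\frac1N\sum_jW_j[t],
\]
and $\rho_t=Z_t/N$, $m_t=M_t/N$. Thus $\rho$ is the firing density, $m$ is the synaptic input and $w$ is the mean weight.

If $Z_t>0$, the neurons that fired at time $t$ are refractory at time $t+1$. Given the gain $\Gamma_{t+1}$, each of the others fires independently with probability
\begin{equation}
\Phi(\Gamma_{t+1}m_t).
\end{equation}
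If $Z_t=0$, the state is called \emph{silent}, and one uniformly chosen neuron is made to fire at time $t+1$. An \emph{avalanche} consists of the steps between two successive silent states. Its size $S$ is its number of spikes. For constant gain, this is the model of~\cite{K} with leakage parameter zero.

Throughout the paper we make three assumptions.
\begin{itemize}
\item The firing function $\Phi:[0,\infty)\to[0,1)$ is $C^2$, nondecreasing and concave, with $\Phi(0)=0$ and $\Phi'(0)=1$. The choice in~\cite{K} is $\Phi(x)=x/(1+x)$.
\item The gains $\Gamma_t$ are independent copies of a non-constant variable $\Gamma\in[g_-,g_+]\subset(0,\infty)$, normalized by $\E\Gamma=1$.
\item The baseline is supercritical: $A>\theta_0:=\exp(-\E\log\Gamma)$.
\end{itemize}
These data and $u$ stay fixed while $N$ and $\tau$ vary. Constants $c,C>0$ may depend on them and on other fixed parameters, but never on $N$, $\tau$ or the state. We write $f\asymp g$ for $cg\le f\le Cg$.

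The process is a Feller chain on a compact space, so it has a stationary law. Our stationary results hold for every such law, and $\avg{\cdot}$ denotes the stationary mean.

\subsection{Noise splits the critical point into a family of thresholds}

Averaging equation~(\ref{lhg}) gives the exact balance
\begin{equation}
w_{t+1}=w_t+\frac{A-w_t}{\tau}-um_t.\label{bal}
\end{equation}
For $1\ll M_t\ll N$, one step multiplies $M_t$ by approximately $w_t\Gamma_{t+1}$. The moment of order $k$ therefore grows when $w$ exceeds
\begin{equation}
\theta_k=(\E\Gamma^k)^{-1/k},\qquad 0<k\le1.
\end{equation}
Without noise, all these thresholds equal $1$. With noise, $k\mapsto\log\E\Gamma^k$ has positive second derivative, so $\theta_k$ has negative derivative. It decreases from $\theta_0$ to $\theta_1=1$. The critical point of the noisy static network is $\theta_0$, where the drift of $\log M$ changes sign.

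The following heuristic suggests which threshold is selected. At $w=\theta_k$, an avalanche exceeds size $s$ with probability about $s^{-k}$. About $\tau$ avalanches occur in one recovery time, so the largest has size about $\tau^{1/k}$. It can offset the recovery only if this size is of order $N$, that is, when $k=\log\tau/\log N$. The theorems below make this precise. All proofs are in the Supplementary Information.

\subsection{Dependence of the oscillations on system size and recovery time}

\begin{theorem}\label{T1}
(a) For each $\beta\in(0,1)$ there are $\tau_0,\delta,c,C>0$ such that, whenever $\tau_0\le\tau\le N^\beta$, every stationary law satisfies
\[
\avg{w^2}-\avg{w}^2\ge c,\qquad \frac c\tau\le\Prob(\rho>\delta)\le\frac C\tau .
\]
(b) If $N\to\infty$ and $\tau\ge N^{1-o(1)}$, then in the stationary state $\tau\,\Prob(\rho>\delta)\to0$ for every $\delta>0$.
\end{theorem}

Part (a) includes the limit $N\to\infty$ at fixed large $\tau$, which is the setting of the prediction in~\cite{K}. The mean weight fluctuates by a macroscopic amount, and bands of synchronized firing occur at a rate of order one per recovery time. Part (b) shows that the restriction $\beta<1$ is sharp for these bands. In particular, their number per recovery time vanishes under the scaling $\tau\propto N$ used in~\cite{LHG,BFTM}.

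\subsection{The oscillations converge to a fractal sawtooth}

Fix $\beta\in(0,1)$ and write $\theta=\theta_\beta$. In this subsection we assume:
\begin{equation}
\log(\theta\Gamma)\text{ is not supported on }d\mathbb Z\text{ for any }d>0.\tag{NA}
\end{equation}
This holds for all $\beta$ if $\Gamma$ has a density. For any non-constant $\Gamma$, it fails for at most countably many $\beta$.

During a macroscopic event, recovery and finite-size fluctuations are negligible. What remains is the random \emph{burst map}
\begin{equation}
m_{n+1}=(w_n-m_n)\Phi(\Gamma_{n+1}m_n),\qquad w_{n+1}=w_n-um_n.\label{map}
\end{equation}
Its total drop in weight is $D=u\sum_{n\ge0}m_n\le w_0$. Let $\E_{x,w}$ denote expectation for this map started at $(m_0,w_0)=(x,w)$.

\begin{proposition}\label{P1}
Assume (NA). There is a measure $\nu$ on $(0,\theta]$ such that, for each $a>0$ and each bounded Lipschitz function $f$ vanishing near $0$,
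\[
\lim_{x\downarrow0}\ \sup_{|w-\theta|\le x^a}\Big|x^{-\beta}\E_{x,w}f(D)-\int f\,d\nu\Big|=0 .
\]
Moreover, $\nu(D>h)\asymp h^{-\beta}$ as $h\downarrow0$.
\end{proposition}

In units of $\tau$, the time needed to recover from $\theta-D$ to $\theta$ is
\[
r(D)=\log\Big(1+\frac{D}{A-\theta}\Big).
\]
Let $(\ell_i,D_i)$ be a Poisson process on $(0,\infty)\times(0,\theta]$ with intensity $d\ell\,\nu(dD)$. For an initial weight $w_{\rm in}\in[0,\theta]$, define
\begin{align}
\sigma(\ell)&=r(\theta-w_{\rm in})+\sum_{\ell_i\le\ell}r(D_i),\nonumber\\
Y(t)&=\inf\{\sigma(\ell):\sigma(\ell)>t\}-t,\label{saw}\\
\mathsf w(t)&=A-(A-\theta)e^{Y(t)}.\nonumber
\end{align}
The process $\mathsf w$ rises according to $\dot{\mathsf w}=A-\mathsf w$ while it is below $\theta$. It drops only from the level $\theta$, by the amounts $D_i$.

\begin{theorem}\label{T2}
Let $\tau=N^{\beta+o(1)}$ with $0<\beta<1$, and assume (NA). Start the network from any sequence of silent states with $w_0\to w_{\rm in}\in[0,\theta]$. Then, for every $T>0$,
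\[
\big(w_{\lfloor\tau t\rfloor}\big)_{0\le t\le T}\ \longrightarrow\ \big(\mathsf w(t)\big)_{0\le t\le T}
\]
in law in $L^1[0,T]$ as $N\to\infty$. Almost surely, the set $\{t\ge0:\mathsf w(t)=\theta\}$ has Lebesgue measure zero and Hausdorff dimension $\beta$.
\end{theorem}

All teeth reach the same height $\theta_\beta<\theta_0$, but their depths and lengths are random. Since $\nu$ is infinite, each large drop is preceded by an accumulation of small ones.

\subsection{Avalanches and dragon kings}

Let $\Prob^0$ be the law of the avalanche that follows a stationary state conditioned to be silent.

\begin{theorem}\label{T3}
Let $\tau=N^{\beta+o(1)}$ with $0<\beta<1$.

(a) For every $\eta>0$ there are $\delta,c,C>0$ such that, for all large $N$,
\[
c\,s^{-\beta-\eta}\le\Prob^0(S>s)\le C\,s^{-\beta+\eta}\qquad(1\le s\le\delta N),
\]
and $c/\tau\le\Prob^0(S>\delta N)\le C/\tau$.

(b) If (NA) holds, there are $c,C>0$ such that, for all large $s$,
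\[
\frac{c\,s^{-\beta}}{(\log s)^{1-\beta}}\le\liminf_{N\to\infty}\Prob^0(S>s)\le\limsup_{N\to\infty}\Prob^0(S>s)\le\frac{C\,s^{-\beta}}{(\log s)^{1-\beta}} .
\]
\end{theorem}

In the usual convention, a tail exponent $\beta$ is a size exponent $1+\beta$. This exponent is independent of $\Phi$, $A$, $u$ and the noise law. It equals $3/2$ only when $\tau=N^{1/2+o(1)}$.

The two parts together measure the dragon king effect. Take $\tau\asymp N^\beta$. Extrapolating (b) to $s=\delta N$ gives $N^{-\beta}(\log N)^{\beta-1}$, whereas by (a) the true probability is of order $N^{-\beta}$. System-size events are thus overrepresented by a diverging factor, but this factor is only of order $(\log N)^{1-\beta}$.

\section{Discussion and Conclusion}

For common gain noise, Theorem~\ref{T1} confirms that the SO outlive the thermodynamic limit. For slow recovery, however, they are far from small motions around a focus. The typical activity is very low, and a fixed fraction of all spikes falls in rare steps of macroscopic firing. The proof uses only that two of the thresholds $\theta_k$ differ, which is why arbitrarily weak noise suffices.

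Power laws caused by multiplicative noise are classical~\cite{Ke,KKS}, and their exponents normally depend on the details of the noise. What is new here is that adaptation removes this dependence. When $\tau=N^{\beta+o(1)}$, the synapses move the network to the threshold $\theta_\beta$, wherever it lies. The value $1+\beta$ agrees with the usual scaling relation for a power law with cutoff $N$ and mean $N/\tau$. Theorem~\ref{T3} proves that there is such a power law and that it reaches the system size. It gives a rigorous example, with a different mechanism, of the behavior reported in~\cite{Du}.

These avalanches can be told apart from critical ones. By Lemmas~\ref{Ldecay} and~\ref{Lceil} below, their durations have an exponential tail in the limit $N\to\infty$, although their sizes are scale free.

The results have definite limits. The noise law is fixed before $N$ grows, and the constants depend on it. For very weak noise we expect an intermediate range of sizes with exponent $3/2$, but we do not prove this. We also do not treat additive inputs, temporally correlated gains, membrane memory, or the dynamic gain and cellular automaton models of~\cite{K}.

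\section*{Methods}

No simulations are used. Besides elementary probability, we need two classical results.

{\bf Key renewal theorem}~\cite{AMN}. Let $\xi_i$ be independent, identically distributed and non-arithmetic, with finite positive mean. If $R$ is directly Riemann integrable on $\mathbb R$, then $\sum_{n\ge0}\E R(s-\xi_1-\dots-\xi_n)\to\int R/\E\xi_1$ as $s\to\infty$. We apply it in the manner of Goldie's implicit renewal theory~\cite{Go}.

{\bf Range of a subordinator}~\cite{Be}. The closed range of a driftless subordinator has Lebesgue measure zero. If its Laplace exponent is $\asymp q^\beta$ as $q\to\infty$, the range has Hausdorff dimension $\beta$ almost surely.

\section*{Supplementary Information}

Throughout, $N$ and $\tau$ are sufficiently large. A prime denotes the next time step, $\F$ is the history up to the present step, and $\Gamma$ is the next gain.

\subsection*{One-step estimates}

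By equation~(\ref{bal}),
\begin{equation}
w'-w\le\frac A\tau,\qquad u\sum_{t<n}m_t\le A\Big(1+\frac n\tau\Big).\label{budget}
\end{equation}
On $[0,g_+A]$ we have $\max(cx,x-Cx^2)\le\Phi(x)\le x$ and $1-\Phi(x)\ge e^{-Cx}$. Put $q=1-\Phi(g_+A)>0$.

At a silent state, $M=0$, $Z'=1$, $M'\le A$ and $\E[m'|\F]=w'/N$. At a non-silent state, let $b=N^{-1}\sum_{j:X_j=0}W_j'$. Then
\[
w-m\le b\le\min(w',\,w-m+A/\tau).
\]
Given $\F$ and $\Gamma$, the variable $M'$ is a sum of independent terms in $[0,A]$, and
\begin{equation}
\mu:=\E[M'|\F,\Gamma]=Nb\,\Phi(\Gamma m),\qquad \operatorname{Var}(M'|\F,\Gamma)\le A\mu.\label{mv}
\end{equation}
Likewise, $Z'$ has conditional mean and variance at most $\Gamma M$. Hence
\begin{equation}
\E[Z'|\F]\le M,\qquad \Prob(Z'=0\,|\,\F)\ge e^{-CM}.\label{zz}
\end{equation}

For $0<k\le1$ and $z\ge0$, convexity of $z^{k-1}$ gives $z^k\ge1+k(z-1)-(z-1)^2$. Use this with $z=M'/\mu$ when $\mu\ge1$, and use Jensen's inequality for the upper bound. Since $A>1$, at every non-silent state
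\begin{equation}
\mu^k-A\le\E[M'^k|\F,\Gamma]\le\mu^k.\label{frac}
\end{equation}
With $\lambda_k(w)=(w/\theta_k)^k$, it follows that
\begin{equation}
\E[M'^k|\F]\le\lambda_k(w+A/\tau)\,M^k.\label{up}
\end{equation}

Put $L_N=\lceil\log^2N\rceil$. We call a probability \emph{negligible} if it decays faster than every power of $N$.

\begin{lemma}\label{Ldecay}
Let $0<k\le1$ and $v<\theta_k$, and let $\zeta$ be the first time that $w>v$. There is $\lambda<1$ such that, from any state,
\begin{align*}
\E[M_t^k;\,t\le\zeta]&\le\lambda^tM_0^k+C,\\
\E[M_t^k;\,t\le\zeta,\ \text{no silent step before }t]&\le\lambda^tM_0^k.
\end{align*}
If $\tau\ge N^c$ and $w_0\le v$, the probability of no silent step in $[0,L_N]$ is negligible.
\end{lemma}

\begin{proof}
Iterate~(\ref{up}), using $M'\le A$ at silent states. For the last claim, increase $v$ slightly, so that $\zeta>L_N$ by~(\ref{budget}). At non-silent states, $\Prob(Z'>0|\F)\le\min(1,M)\le M^k$. The probability in question is therefore at most $(AN)^k\lambda^{L_N-1}$.
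\end{proof}

\begin{lemma}\label{Ltail}
Let $U_t\ge0$ be an adapted process and let $0<\kappa\le k<1$. Suppose that $U_t^k$ is a supermartingale and that $\E[U_{t+1}^\kappa|\F_t]\le\lambda U_t^\kappa$ with $\lambda<1$. Then, for $s>0$,
\[
\E\sum_t\min(U_t,s)\le\frac{s^{1-k}\,\E U_0^k}{(1-\lambda)(1-k)}.
\]
\end{lemma}

\begin{proof}
Let $T$ be the first time that $U\ge h$. The number of times with $U_t\ge h$ is at most $\sum_{t\ge T}(U_t/h)^\kappa$. Its mean is at most
\[
\frac{\E[(U_T/h)^\kappa;T<\infty]}{1-\lambda}\le\frac{\E[(U_T/h)^k;T<\infty]}{1-\lambda}\le\frac{h^{-k}\,\E U_0^k}{1-\lambda}.
\]
Integrate over $0<h<s$.
\end{proof}

\subsection*{Low activity causes little depression}

\begin{lemma}\label{Lsmall}
Let $0<\beta<k<1$ and $\tau\le N^\beta$. From any state, $\E\sum_{t<n}m_t^k\le C(1+n/\tau)$. Consequently, for all $x>0$,
\begin{equation}
\E\sum_{t<n}m_t\one\{m_t\le x\}\le Cx^{1-k}(1+n/\tau).\label{small}
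\end{equation}
\end{lemma}

\begin{proof}
Fix $\kappa\in(\beta,k]$. We claim that
\begin{equation}
w\,\big|\E[m'^\kappa|\F]-\lambda_\kappa(w)m^\kappa\big|\le C(m+1/\tau).\label{claim}
\end{equation}
At a silent state, this follows from $N^{-\kappa}\le1/\tau$. At other states, (\ref{frac}) gives
\[
\E[m'^\kappa|\F]=b^\kappa\big(\theta_\kappa^{-\kappa}m^\kappa+O(m^{1+\kappa})\big)+O(N^{-\kappa}).
\]
Also $w|b^\kappa-w^\kappa|\le w^\kappa|b-w|\le C(m+1/\tau)$. This proves~(\ref{claim}).

Let $\varphi(w)=w(w-\theta_\kappa)$. The factors $w-\theta_\kappa$ and $\lambda_\kappa(w)-1$ have the same sign, and $|\varphi(w')-\varphi(w)|\le C(m+1/\tau)$. Thus
\[
\E[\varphi(w')m'^\kappa-\varphi(w)m^\kappa\,|\,\F]\ge c\,w(w-\theta_\kappa)^2m^\kappa-C(m+1/\tau).
\]
Since $\varphi(w)m^\kappa$ is bounded, summing over time and using~(\ref{budget}) gives
\[
\E\sum_{t<n}w_t(w_t-\theta_\kappa)^2m_t^\kappa\le C(1+n/\tau).
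\]
Apply this with $\kappa=k$ and with $\kappa=(\beta+k)/2$. The two thresholds differ, and $m^k\le Cm^\kappa$. Adding the two bounds yields $\E\sum_{t<n}w_tm_t^k\le C(1+n/\tau)$.

It remains to remove the factor $w_t$. Treating $w\le1/2$ and $w>1/2$ separately in~(\ref{up}), we have at every state
\[
\E[m'^k|\F]\le(3/4)^km^k+Cwm^k+C/\tau.
\]
Sum over time and move the first term on the right to the left.
\end{proof}

By increasing $\beta$ slightly, the lemma also applies when $\tau=N^{\beta+o(1)}$ and $k>\beta$.

\subsection*{Growth of avalanches and a ceiling for the mean weight}

\begin{lemma}\label{Lclimb}
(a) Fix $K\ge A$. From any state with $w\ge1$ and $M\le K$, with probability at least $c$, $M$ exceeds $K$ within three steps.

(b) Fix $0<k\le1$ and $\eta>0$. There is $\delta>0$ such that, for $1\le s\le\delta N$ and from any state with $w\ge\theta_k+\eta$, with probability at least $cs^{-k}$, $M$ reaches $[s,\infty)$ within $C\log(2s)$ steps.

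If the initial state is silent, both events can be required to occur in the first avalanche.
\end{lemma}

\begin{proof}
(a) If the state is not silent, the next one is silent with probability at least $e^{-CK}$. At the silent state $w\ge1/2$, so at least $N/(4A)$ neurons have weight at least $1/4$. One of them is seeded with probability at least $1/(4A)$. Whatever the gain, each of the others then fires independently with probability at least $c/N$. So more than $4K$ of them fire with probability bounded below.

(b) We use Cram\'er's change of measure. Let $\xi=\log(\theta_k\Gamma)$, so that $\E e^{k\xi}=1$. Under the law with density $e^{k\xi}$, the mean $a$ of $\xi$ is positive by strict convexity. Define $\epsilon$ by $e^{4\epsilon}=1+\eta/(2\theta_k)$. By the law of large numbers under the tilted law, we can fix $n$ such that
\[
\Prob\big(\xi_1+\dots+\xi_n\ge n(a-\epsilon)\big)\ge\tfrac12e^{-kn(a+\epsilon)},\qquad e^{kn\epsilon}\ge4 .
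\]
If $w\ge\theta_k+\eta/2$ and $m>0$ is small, then~(\ref{mv}) and Chebyshev's inequality give
\begin{equation}
e^{\xi+3\epsilon}M\le M'\le2Ag_+M,\label{step}
\end{equation}
except with conditional probability $C/M$, whatever the gain.

Choose $K$ large and then $\delta$ small. Consider a block of $n$ steps that starts with $K\le M\le\delta N$ and $w\ge\theta_k+3\eta/4$. Given any values of the gains, (\ref{step}) holds throughout the block with probability at least $1/2$. Put $B=e^{n(a+2\epsilon)}$. With probability at least $\frac14e^{-kn(a+\epsilon)}\ge B^{-k}$, the block multiplies $M$ by at least $B$ and keeps it within constant factors of its starting value.

Use (a), if necessary, to reach $M\ge K$, and then run successful blocks until $M\ge s$. At most $1+\log s/\log B$ blocks are needed. Their starting values grow geometrically and are below $\delta N$, so $w$ falls by at most $C\delta+O(1/N)<\eta/4$ in total. Hence the block estimate applies each time, and the total probability is at least $cB^{-k}s^{-k}$.
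\end{proof}

\begin{lemma}\label{Lceil}
Let $0<\beta\le1$, $\tau\ge N^{\beta-o(1)}$ and $\eta>0$. If the chain is stationary, or if $w_0\le\theta_\beta+\eta/2$, then
$\Prob(w_t>\theta_\beta+\eta)\le\exp(-\tau^c)$ for all $t$.
\end{lemma}

\begin{proof}
Let $n=\lfloor\eta\tau/(2A)\rfloor$. In both cases we may assume $t\ge n$. If $w_t>\theta_\beta+\eta$, then $w>\theta_\beta+\eta/2$ throughout $[t-n,t]$, by~(\ref{budget}).

Choose $k<\beta$ with $\theta_k<\theta_\beta+\eta/4$. Divide $[t-n,t]$ into at least $c\tau/\log N$ disjoint windows of length $C\log N$. By Lemma~\ref{Lclimb}, a window that starts with $w>\theta_\beta+\eta/2$ contains a step with $m\ge\delta$ with conditional probability at least $cN^{-k}$. By~(\ref{budget}), the whole interval contains at most a constant number $C_0$ of such steps.

So $\Prob(w_t>\theta_\beta+\eta)$ is at most the probability that a binomial variable, of mean at least $c\tau N^{-k}/\log N$, does not exceed $C_0$. This mean is at least a fixed positive power of $\tau$, and Chernoff's bound applies.
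\end{proof}

\subsection*{Persistence of the oscillations: proof of Theorem~\ref{T1}}

We work in the stationary state. Here $W_j\ge A/\tau$ by~(\ref{lhg}), and~(\ref{bal}) gives
\begin{equation}
u\avg m=\avg{A-w}/\tau.\label{mean}
\end{equation}
Steps 1--3 prove (a), and Step 4 proves (b).

\emph{Step 1: the available weight is rarely small.} Let $x=(A-w)/(\tau w)\in[0,1]$ and $z=um/w\in[0,u]$. Stationarity of $\log w$ gives
\[
0=\avg{\log(1+x-z)}\ge\avg{\log(1+x)+\log(1-z)}\ge\frac{\avg x}2-\frac{\avg z}{1-u}.
\]
Since $b\le w'$, we have $\E[m'/w'|\F]\le m+1/N$ at every state. Thus $\avg z\le C/\tau$, and so $\avg{1/w}\le C$.

After a non-silent state, given $\F$ and $\Gamma$, the variable $w'-m'$ has mean at least $qw'$ and variance at most $Aw'/N$. After a silent state, $m'\le A/N\le w'/2$. Chebyshev's inequality gives $\Prob(w-m<qw/2)\le C/N$. Hence
\begin{equation}
\avg{\Lambda^2}\le C,\qquad\text{where }\Lambda=\min\{|\log(w-m)|,\ \log(AN)\}.\label{Lam}
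\end{equation}

\emph{Step 2: $\avg{A-w}\ge c$.} Let $G(M)=\log\max(M,K)$, with $K\ge A$ to be chosen. At a non-silent state with $\mu>8$, Chebyshev's inequality gives $M'\ge\mu(1-\mu^{-1/3})$ except with probability $A\mu^{-1/3}$. Since $G\ge0$, it follows for all $\mu>0$ that
\[
\E[G(M')|\F,\Gamma]\ge\log\mu-h(\mu),
\]
where $h$ is bounded, is independent of $K$, and tends to $0$ at infinity.

Let $\mathcal B$ be the event that $w<(A+\theta_0)/2$ or $m>\delta_1$. For $\delta_1$ small and $K$ large, the drift $\E[G(M')|\F]-G(M)$ has the following lower bounds.
\begin{itemize}
\item On $\{M\le K\}$, it is nonnegative.
\item On $\{M>K\}\setminus\mathcal B$, it is at least $c$, because $\mu\ge(w-m)\Gamma M(1-Cm)$ and $\E\log\Gamma=-\log\theta_0$.
\item On $\{M>K\}\cap\mathcal B$, it is at least $-C-\Lambda$, because $\mu\ge c(w-m)M$ and $0\le G\le\log(AN)$.
\end{itemize}
The mean drift is zero. With $p=\Prob(\mathcal B)$, the bound~(\ref{Lam}) and the Cauchy--Schwarz inequality give $\Prob(M>K)\le C\sqrt p$. By Lemma~\ref{Lclimb}(a) and stationarity, $\Prob(M\le K,\,w\ge1)\le C\,\Prob(M>K)$. Therefore $1\le p+C\sqrt p$, so $p\ge c$. On the other hand, Markov's inequality and~(\ref{mean}) give $p\le C\avg{A-w}$.

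\emph{Step 3: macroscopic drops.} We now have $\avg m\ge c/\tau$. By~(\ref{small}), $\avg{m\one\{m\le\delta_2\}}\le C\delta_2^{1-k}/\tau$. For a small fixed $\delta_2$, therefore,
\begin{equation}
\avg{m\one\{m>\delta_2\}}\ge c/\tau.\label{macro}
\end{equation}
Since $m\le A\rho\le A$, this gives $\Prob(\rho>\delta_2/A)\ge c/\tau$. The upper bound follows from $\avg\rho\le\avg m+1/N\le C/\tau$.

Let $n=\lfloor u\delta_2\tau/(2A)\rfloor$, which is positive if $\tau_0$ is large. By~(\ref{bal}), $w_0-w_n\ge u\sum_{t<n}m_t-u\delta_2/2$. Consequently
\[
|w_0-w_n|\ge\frac u2\sum_{t<n}m_t\one\{m_t>\delta_2\}.
\]
By~(\ref{macro}), the right side has mean at least $c$. The left side has mean at most twice the standard deviation of $w$.

\emph{Step 4: the case $\tau\ge N^{1-o(1)}$.} For $0<a<1$, H\"older's inequality and~(\ref{mv}) give, at non-silent states,
\[
\E[M'^{1+a}|\F,\Gamma]\le\mu^{1-a}(\mu^2+A\mu)^a\le\mu^{1+a}+A^a\mu .
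\]
At silent states, $M'^{1+a}\le A^aM'$. Thus
\[
\avg{m^{1+a}}\le\E\Gamma^{1+a}\,\avg{b^{1+a}m^{1+a}}+(A/N)^a\avg m.
\]
Given $\epsilon>0$, choose $a$ and $\eta$ so small that $(1+2\eta)^{1+a}\E\Gamma^{1+a}\le1+\epsilon$. On $\{w\le1+\eta\}$ we have $b\le1+2\eta-m$, and so $b^{1+a}\E\Gamma^{1+a}\le1+\epsilon-m$. Lemma~\ref{Lceil} with $\beta=1$ now gives
\[
\avg{m^{2+a}}\le(A\epsilon+o(1))\avg m+Ce^{-\tau^c}.
\]
As $m^3\le Am^{2+a}$ and $\epsilon$ is arbitrary, $\tau\avg{m^3}\to0$. Finally, Chebyshev's inequality for $Z'$ gives
\[
\Prob(\rho>\delta)\le\Prob\Big(m>\frac\delta{2g_+}\Big)+\frac{C\avg m}{N\delta^2}=o(1/\tau).\tag*{$\square$}
\]

\subsection*{Analysis of the burst map: proof of Proposition~\ref{P1}}

From now on $\theta=\theta_\beta$ and $\kappa=\beta/2$. Along the map~(\ref{map}), $w_n$ decreases, $0<m_n<w_n$ and $\sum m_n\le C$. Also
\begin{equation}
\E[m_{n+1}^k|\F_n]\le\lambda_k(w_0)\,m_n^k.\label{mapup}
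\end{equation}
If $k<\beta$ and $w_0$ is close enough to $\theta$, this implies $\E D^k\le Cm_0^k$.

\emph{Step 1: stability.} We may assume $a\le1$. Drive two orbits by the same gains, starting from $(x,w)$ and $(\tilde x,\tilde w)$, where $|w-\theta|$, $|\tilde w-\theta|$ and $|\log(\tilde x/x)|$ are $O(x^a)$. We show that
\begin{equation}
|\E_{x,w}f(D)-\E_{\tilde x,\tilde w}f(D)|\le Cx^{\beta+a/2}.\label{stab}
\end{equation}
The ratios $z_n=m_n/w_n$ satisfy $z_{n+1}\le\Phi(\Gamma_{n+1}m_n)\le\min(1-q,g_+m_n)$. So they are bounded away from $1$, and $\sum z_n\le C$. The map reads
\begin{align*}
\log m_{n+1}&=\log w_n+\log(1-z_n)+\log\Phi(\Gamma_{n+1}m_n),\\
\log w_{n+1}&=\log w_n+\log(1-uz_n).
\end{align*}
Put $\alpha_n=|\log(m_n/\tilde m_n)|$ and $\gamma_n=|\log(w_n/\tilde w_n)|$. By concavity, $s\mapsto\log\Phi(e^s)$ is $1$-Lipschitz. Since $|z_n-\tilde z_n|\le(z_n+\tilde z_n)(\alpha_n+\gamma_n)$,
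\begin{align*}
\alpha_{n+1}&\le\alpha_n+\gamma_n+C(z_n+\tilde z_n)(\alpha_n+\gamma_n),\\
\gamma_{n+1}&\le\gamma_n+C(z_n+\tilde z_n)(\alpha_n+\gamma_n).
\end{align*}
Let $L=\lceil C_1\log(1/x)\rceil$ and $d_n=\alpha_n+\sqrt L\,\gamma_n$. Then
\[
d_{n+1}\le d_n\big(1+L^{-1/2}+C\sqrt L\,(z_n+\tilde z_n)\big),
\]
so $d_L\le d_0e^{C\sqrt L}\le x^{a-o(1)}$. Hence the two drops up to time $L$ differ by at most $x^{a-o(1)}$, for every sequence of gains.

By~(\ref{mapup}) with $k=\kappa$, the drops after time $L$ have mean at most $x^2$ if $C_1$ is large. The function $f$ vanishes on some interval $[0,h_0]$, and each total drop exceeds $h_0$ with probability $O(x^k)$ for any $k<\beta$. The left side of~(\ref{stab}) is therefore at most $Cx^2+x^{a+k-o(1)}$. Taking $k$ close to $\beta$ proves~(\ref{stab}).

\emph{Step 2: existence of the limit.} By~(\ref{stab}), it suffices to treat $H(x)=\E_{x,\theta}f(D)$. By~(\ref{mapup}), $H$ is continuous and $H(0+)=0$. Multiply $H$ by a continuous cutoff that equals $1$ near zero, so that it is defined on $(0,\infty)$ and vanishes for $x\ge1/2$.

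Let $\xi=\log(\theta\Gamma)$. One step takes $(x,\theta)$ to $\big(xe^\xi(1+O(x)),\,\theta-ux\big)$ and contributes $ux$ to the drop. By~(\ref{stab}) with $a=1$,
\[
H(x)=\E H(xe^\xi)+O(x+x^{\beta+1/2})\qquad(x\downarrow0).
\]
Let $\hat\E$ denote expectation when each $\xi_i$ is tilted by $e^{\beta\xi_i}$. Then $\E\xi<0<\hat\E\xi$. Set
\[
g(s)=e^{\beta s}H(e^{-s}),\qquad R(s)=g(s)-\hat\E g(s-\xi).
\]
The function $R$ is continuous, vanishes for very negative $s$, and decays exponentially as $s\to\infty$. It is thus directly Riemann integrable. Moreover,
\[
\hat\E g(s-\xi_1-\dots-\xi_n)=e^{\beta s}\,\E H(e^{-s+\xi_1+\dots+\xi_n})\to0\qquad(n\to\infty).
\]
Hence $g(s)=\sum_{n\ge0}\hat\E R(s-\xi_1-\dots-\xi_n)$. By (NA) and the key renewal theorem, $g(s)$ converges as $s\to\infty$. The limit is a positive linear functional of $f$, and it defines $\nu$.

\emph{Step 3: the tail of $\nu$.} Start from $(x,\theta)$ with $x<h$. By~(\ref{mapup}) and Lemma~\ref{Ltail},
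\begin{equation}
\E\sum_n\min(m_n,h)\le Cx^\beta h^{1-\beta}.\label{minh}
\end{equation}
The sum is at least $h$ when $D>uh$. Therefore $\Prob(D>uh)\le C(x/h)^\beta$.

For the lower bound, let $T$ be the first time that $m_n\ge h$, so that $m_T\le Ch$. The map gives $\E[m_{n+1}^\beta|\F_n]\ge m_n^\beta\big(1-C\sum_{i\le n}m_i\big)$. Since $m_n\to0$, optional stopping and bounded convergence yield
\[
\E[m_T^\beta;T<\infty]\ge x^\beta-C\,\E\sum_{i<T}m_i\sum_{i\le n<T}m_n^\beta.
\]
For $n<T$ we have $m_n^\beta\le h^\kappa m_n^\kappa$. By~(\ref{mapup}), the inner sum has conditional mean at most $Ch^\beta$ given $\F_i$. By~(\ref{minh}), the right side is at least $x^\beta(1-Ch)$. For small $h$ we obtain $\Prob(D\ge uh)\ge\Prob(T<\infty)\ge c(x/h)^\beta$. Letting $x\downarrow0$ proves both bounds on $\nu$. \hfill$\square$

\subsection*{The sawtooth limit: proof of Theorem~\ref{T2}}

We follow all avalanches that begin before time $(T+1)\tau$. Fix $k\in(\beta,1)$, put $a=(1-k)/2$, and let $x>0$ be small. If $m$ reaches $[x,\infty)$ during an avalanche, the part from the first such step to the end of the avalanche is called a \emph{burst}. Its drop $D$ is the sum of $um_t$ over its steps. A state is \emph{regular} if
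\[
x\le m\le2Ag_+x,\qquad |w-\theta|\le x^a .
\]

\emph{Step 1: bursts start from regular states.} Fix $x$ and a small $\eta>0$. The following statements hold with probability tending to one.
\begin{enumerate}
\item[(i)] At all times $w\le\theta+\eta$, and every avalanche lasts at most $L_N$ steps. This follows from Lemmas~\ref{Lceil} and~\ref{Ldecay} and a union bound.
\item[(ii)] Every avalanche containing a burst begins with $w\ge\theta-\eta$. Indeed, choose $k_1\in(\beta,1)$ with $\theta_{k_1}>\theta-\eta/2$. By Lemma~\ref{Ldecay}, an avalanche that begins lower reaches $M\ge xN$ with probability at most $C(xN)^{-k_1}$. There are $O(\tau)$ avalanches, and $\tau N^{-k_1}\to0$.
\item[(iii)] No step goes from $m<x$ to $m>2Ag_+x$. By~(\ref{mv}), this has probability at most $C/(xN)$ per step, and $\tau/N\to0$.
\end{enumerate}
By~(\ref{small}), also $\sum_tm_t\one\{m_t<x\}\le x^a$, except with probability $Cx^a$. This bounds the depression that precedes a burst within its own avalanche. Taking $\eta\le(1-u)x^a$, all bursts start from regular states with probability at least $1-Cx^a-o(1)$.

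\emph{Step 2: the law of one burst.} Keep $x$ fixed and start from a regular state. By~(\ref{bal}) and~(\ref{mv}), any fixed number $n$ of steps of $(m,w)$ differs from the burst map, driven by the same gains, by $o(1)$ in probability. Here we use that the map is Lipschitz and that its first $n$ values of $m$ are bounded away from zero, so that no silent step intervenes. By Lemma~\ref{Ldecay} with exponent $\kappa$, the rest of the avalanche adds at most $C\lambda^n+o(1)$ to the mean drop. These estimates are uniform over regular states. So the expectation of $f(D)$ in the network is $\E_{m,w}f(D)+o(1)$, uniformly, for every bounded Lipschitz $f$.

Now let $x=x_N\to0$ sufficiently slowly. Proposition~\ref{P1} and a diagonal argument give two conclusions. With probability tending to one, (i) holds with some $\eta=o(1)$ and all bursts start regularly. Also, uniformly over regular starting states, $m^{-\beta}$ times the law of $D$ converges weakly to $\nu$ on $(\epsilon,\infty)$, for each $\epsilon>0$ that is not an atom of $\nu$.

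\emph{Step 3: large drops are asymptotically independent.} Fix such an $\epsilon$, with $\nu(D>\epsilon)>0$, and call a drop \emph{large} if it exceeds $\epsilon$. The factor $m^{-\beta}$ cancels on conditioning. So the law of a drop conditioned to be large converges to $\nu_\epsilon=\nu(\cdot\,|\,D>\epsilon)$, uniformly over regular starts.

List the drops in order. From the first irregular start, or once the time horizon is passed, continue the list with independent drops from a fixed regular state. Given the past, each entry then has the law of a drop from some regular state. By the strong Markov property, the conditional law of the next large entry is a mixture of the conditioned laws above. Hence the successive large entries $D_1,D_2,\dots$ converge in law to independent variables with law $\nu_\epsilon$. With probability tending to one, the list agrees with the network up to the horizon.

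\emph{Step 4: reconstruction of the path.} Work on the event in Step 2, and put $y_t=\log[(A-w_t)/(A-\theta)]$. Then $-o(1)\le y_t\le r(\theta)$, and~(\ref{bal}) gives
\[
y_{t+1}-y_t=-1/\tau+O(m_t+\tau^{-2}).
\]
Let $t_1<\dots<t_J$ be the starting times of the bursts with large drops. By~(\ref{budget}), $\sum_{j\le J}D_j\le C$, so $J\le C/\epsilon$. Burst $j$ starts at $y=o(1)$, lasts $o(\tau)$ steps, and ends at $y=r(D_j)+o(1)$. Every step outside these bursts has $m_t\le\epsilon/u$. At such a step, therefore,
\begin{equation}
y_t=y_0-\frac t\tau+\sum_{j:\,t_j<t}r(D_j)+O(\mathcal E),\label{path}
\end{equation}
where $\mathcal E=\sum_{t\le(T+2)\tau}m_t\one\{m_t\le\epsilon/u\}+o(1)$. By~(\ref{small}), $\limsup_N\E\mathcal E\le C\epsilon^{1-k}$.

Put $s_j=y_0+\sum_{i<j}r(D_i)$. Equation~(\ref{path}) also holds at $t=t_j$, where it gives $t_j/\tau=s_j+O(\mathcal E)$. After the last avalanche, it gives $s_{J+1}\ge T+1-O(\mathcal E)$. Define
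\[
Y_\epsilon(t)=y_0-t+\sum_{j:\,s_j\le t}r(D_j).
\]
The jumps have bounded total size, and their times are displaced by $O(\mathcal E)$. Hence
\[
\int_0^T|y_{\lfloor\tau t\rfloor}-Y_\epsilon(t)|\,dt\le C\mathcal E.
\]

As an element of $L^1[0,T]$, $Y_\epsilon$ depends continuously on $y_0$ and on the first $\lceil T/r(\epsilon)\rceil+2$ large drops. By Step 3, it converges in law to the process obtained from $Y$ in~(\ref{saw}) by deleting the Poisson points with $D_i\le\epsilon$.

Since $\int r\,d\nu<\infty$, the deleted jumps in any bounded range of $\ell$ have total size tending to zero as $\epsilon\downarrow0$. For almost every $t$,
\[
Y(t)=\sigma(0)-t+\sum_ir(D_i)\one\{\sigma(\ell_i-)\le t\}.
\]
The same comparison of jump times shows that the truncated processes converge to $Y$ in $L^1[0,T]$ almost surely. Letting $N\to\infty$ and then $\epsilon\downarrow0$ proves convergence of $y$, and hence of $w$.

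Finally, $\{Y=0\}$ differs from the closed range of $\sigma$ by a countable set. By Proposition~\ref{P1}, the L\'evy measure of $\sigma$ has tail $\asymp h^{-\beta}$ near zero. The result quoted in Methods gives the measure and the dimension. \hfill$\square$

\subsection*{Avalanche sizes: proof of Theorem~\ref{T3}(a)}

\emph{Upper bound.} Let $k<\beta$. Choose a level between $\theta$ and $\theta_k$. Applying~(\ref{up}) below this level and Lemma~\ref{Lceil} above it gives
\[
\avg{M^k}\le\lambda\avg{M^k}+A^k+(AN)^ke^{-\tau^c},\qquad\lambda<1.
\]
Thus $\avg{M^k}\le C$. By~(\ref{zz}) and Jensen's inequality, $\avg{Z^k}\le C$. Since $M$ is tight, (\ref{zz}) also gives $\Prob(Z=0)\ge c$. Decomposing the stationary law according to the last silent time, we get
\[
\E^0S^k\le\E^0\sum_{t\in\text{avalanche}}Z_t^k\le\frac{\avg{Z^k}}{\Prob(Z=0)}\le C.
\]
Markov's inequality gives the upper bound. The same decomposition with $k=1$ gives $\E^0S\le CN/\tau$, so $\Prob^0(S>\delta N)\le C/\tau$.

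\emph{Lower bound.} Fix a small $v>0$. We first show that $\Prob^0(w_0>\theta-3v)\ge c$. Let $\zeta$ be the first time that $w>\theta-v$, and choose $k\in(\beta,1)$ with $\theta_k>\theta-v$. From any state, Lemma~\ref{Ldecay} gives, for fixed $T$,
\[
\E\sum_{t<\min(\zeta,T\tau)}m_t\le C\sum_{t<T\tau}(\lambda^t+N^{-k})\le C+o(1),
\]
with $C$ independent of $T$. On $\{\zeta>T\tau\}$, this sum is at least $(T(A-\theta)-A)/u$ by~(\ref{bal}). So $\Prob(\zeta\le T\tau)\ge1/2$ for a large fixed $T$.

The stationary chain therefore exceeds $\theta-v$ during $[\tau,(T+2)\tau]$ with probability at least $1/2$. It then exceeds $\theta-2v$ during the preceding $\lfloor v\tau/A\rfloor$ steps. Hence $\Prob(w>\theta-2v)\ge c$. By tightness we may add the condition $M\le K$, and~(\ref{zz}) gives $\Prob^0(w_0>\theta-3v)\ge c$.

Given $k_1\in(\beta,1)$, take $v$ with $\theta-3v>\theta_{k_1}$. Apply Lemma~\ref{Lclimb}(b) at level $2As$. Since $Z\ge M/A$, we obtain $\Prob^0(S>s)\ge cs^{-k_1}$ for $1\le s\le\delta N$.

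Finally, a window of $\tau$ steps contains at most $C$ steps with $m>\delta_2$. By~(\ref{macro}), it contains at least one with probability at least $c$. By Lemmas~\ref{Ldecay} and~\ref{Lceil}, each such step belongs to an avalanche begun within the preceding $L_N$ steps, up to negligible probability. So avalanches with $S>\delta_2N/A$ begin at rate at least $c/\tau$. This gives $\Prob^0(S>\delta N)\ge c/\tau$ for $\delta\le\delta_2/A$. \hfill$\square$

\subsection*{The logarithmic correction: proof of Theorem~\ref{T3}(b)}

\emph{Step 1: time spent near the ceiling.} We claim that, for small $v$ and with constants independent of $v$,
\begin{equation}
cv^{1-\beta}\le\liminf_N\Prob^0(w_0>\theta-v)\le\limsup_N\Prob^0(w_0>\theta-v)\le Cv^{1-\beta}.\label{occ}
\end{equation}
In the limit process, a tooth with drop $D$ spends time $\min(r(D),v)$ in $\{Y\le v\}$. Take $T=2r(\theta)+1$. The time spent in this set during $[0,T]$ is at most $v$ plus the contributions of all teeth begun by time $T$. It is at least the contribution of those begun by time $r(\theta)+1$. The mean values of $\ell$ at which $\sigma$ passes these two times lie between positive constants, uniformly in $w_{\rm in}$. By the compensation formula for Poisson processes, the mean time spent is
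\[
\asymp\int\min(r(D),v)\,\nu(dD)\asymp v^{1-\beta}.
\]

By Lemmas~\ref{Ldecay} and~\ref{Lceil}, with probability tending to one the stationary chain reaches a silent state with $w\le\theta+o(1)$ within $L_N$ steps. Apply Theorem~\ref{T2} from that state, along subsequences, to time integrals of continuous functions of $w$. Since $\theta-\mathsf w\asymp Y$, this proves~(\ref{occ}) with $\Prob$ in place of $\Prob^0$. The upper bound for $\Prob^0$ follows from $\Prob(Z=0)\ge c$.

For the lower bound, let $\mathcal A=\{w_0>\theta-v/2\}$. Lemmas~\ref{Ldecay} and~\ref{Lceil} give, for fixed $n$,
\[
\E[M_n^\kappa;\mathcal A]\le\lambda^n\avg{M^\kappa}+C\,\Prob(\mathcal A)+o(1).
\]
Choose $n=n(v)$ so large that the first term is at most $\Prob(\mathcal A)$. Given $\mathcal A$, we then have $M_n\le K$ with probability at least $1/2$, where $K$ is independent of $v$. By~(\ref{zz}), step $n$ or step $n+1$ is silent with conditional probability at least $c$. Over these steps $w$ changes by $o(1)$ in probability. This proves~(\ref{occ}).

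\emph{Step 2: one avalanche.} Consider silent initial states, a fixed $\eta>0$ and a fixed large $s$. With constants independent of $k$, $\eta$ and $s$, and uniformly over the stated initial states, we claim that
\begin{align}
\limsup_N\Prob(S>s)&\le Cs^{-k}&&\text{if }w_0\le\theta_k-\eta,\ \ \tfrac{3\beta}4\le k\le\tfrac{1+\beta}2,\label{oneup}\\
\liminf_N\Prob(S>s)&\ge cs^{-k}&&\text{if }\theta_k+\eta\le w_0\le\theta_{3\beta/4},\ \ \beta\le k\le\tfrac{1+\beta}2.\label{onelow}
\end{align}
In both cases we may stop the avalanche after $L_N$ steps, at negligible cost. Until then, (\ref{up}) gives $\E[M'^\kappa|\F]\le\lambda M^\kappa$, with $\lambda<1$ independent of $k$, $\eta$ and $s$.

In case~(\ref{oneup}), $M^k$ is a supermartingale during the stopped avalanche. Also $\E[\min(Z',s)|\F]\le\min(M,s)$. Lemma~\ref{Ltail} gives $\E\sum_t\min(Z_t,s)\le Cs^{1-k}$. This sum is at least $s$ when $S>s$, which proves~(\ref{oneup}).

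In case~(\ref{onelow}), since $Z\ge M/A$, it suffices to show that $M$ reaches $[s,\infty)$ with probability at least $cs^{-k}$ for all large $s$. Before it does, $w$ falls by at most $sL_N/N=o(1)$. For large $N$, (\ref{frac}) therefore gives $\E[M'^k|\F]\ge M^k-A$. It follows that
\[
F(M)=M^k-\frac{A}{1-\lambda}M^\kappa
\]
is a submartingale while $1\le M<s$. We have $F\le0$ on $[0,1]$, and $F\ge1$ on $[K,\infty)$ for some $K$ independent of $k$.

By Lemma~\ref{Lclimb}(a), the avalanche reaches $M>K$ with probability at least $c$. If $M\ge s$ at that moment, there is nothing more to prove. Otherwise start from there, and let $T$ be the exit time from $[1,s)$, stopped at the time limit. Optional stopping gives
\[
\E[M_T^k;\,M_T\ge s]\ge1-o(1).
\]
To control the overshoot, note that for $M<s$ the event $M'>2Ag_+s$ implies $M'\le2(M'-\mu)$. By~(\ref{mv}),
\[
\E[M'^k;\,M'>2Ag_+s\,|\,\F]\le CMs^{k-2}.
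\]
Moreover, $\E\sum_{t<T}M_t\le s^{1-\kappa}\,\E\sum_{t<T}M_t^\kappa\le Cs$. So large overshoots contribute at most $Cs^{k-1}<1/2$. Hence $\Prob(M_T\ge s)\ge cs^{-k}$, which proves~(\ref{onelow}).

\emph{Step 3: averaging over the initial weight.} Put $k_i=\beta+i/\log s$. Then $s^{-k_i}=e^{-i}s^{-\beta}$ and $|\theta-\theta_{k_i}|\asymp|i|/\log s$ in the range used below. By Lemma~\ref{Lceil}, $\Prob^0(w_0>\theta_{k_{-1}})\to0$.

By~(\ref{occ}), the event $\theta_{k_1}<w_0\le\theta_{k_{-1}}$ has limiting $\Prob^0$-probability at least $c(\log s)^{\beta-1}$. Applying~(\ref{onelow}) with $k=k_2$ gives the lower bound in the theorem.

For the upper bound, let $I$ be the largest index with $k_I\le(1+\beta)/2$. For $-1\le i<I$, apply~(\ref{oneup}) with $k=k_{i-1}$ on the event $\theta_{k_{i+1}}<w_0\le\theta_{k_i}$. On the event $w_0\le\theta_{k_I}$, apply it with $k=k_{I-1}$. Together with~(\ref{occ}), this gives
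\[
\limsup_N\Prob^0(S>s)\le Cs^{-\beta}\sum_{i\ge-1}e^{-i}\Big(\frac{i+2}{\log s}\Big)^{1-\beta}+Cs^{-(1+\beta)/2}\le\frac{Cs^{-\beta}}{(\log s)^{1-\beta}}.\tag*{$\square$}
\]

\end{document}
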